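# Spectral Bias of Underparameterized Neural Networks Without a Stopping Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Bowman and Montúfar showed that the test residual of an underparameterized shallow network follows the linear dynamics of the Neural Tangent Kernel (NTK), with an error that grows quadratically in the training time $t$. We prove a bound that holds for all $t\ge 0$, also under bounded label noise. It is stated in the $L^2$ distance with pointwise errors capped at one, and its width term does not depend on $t$. For $p$ parameters and $n$ samples, its sampling term is $\sqrt{p\log t/n}$ up to logarithms that do not involve $t$. For tanh, sigmoid and softplus, $\log t$ improves to $\log\log t$, and it disappears once $n$ exceeds a fixed power of $p$. For splines it disappears already when $n$ is nearly linear in $p$. With noiseless labels the cap is unnecessary up to a time that grows with $n$ at fixed width. Both terms are optimal in the worst case up to logarithms. In particular, we construct networks in which gradient flow memorizes about $\log t$ bits of the sample per unit. The worst-case lifetime of the NTK approximation is therefore $\exp(\tilde\Theta(n/p))$, and the cap cannot be removed for all times.

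## 1 Introduction

Networks trained by gradient methods tend to fit the smooth part of a target before its fine structure (Rahaman et al., 2019). The NTK (Jacot et al., 2018) gives an explanation. With infinite width and infinite data, the residual at time $t$ is $\exp(-T_{K^\infty}t)r_0$, where $T_{K^\infty}$ is the integral operator of the kernel. Each eigenfunction is then fitted at a speed equal to its eigenvalue.

Bowman and Montúfar (2022a) transferred this picture to the test residual $r_t$ of a network with width $m$, input dimension $d$ and $p$ parameters, trained on $n$ samples. For a stopping time $\tau\ge1$ and a bound $S\geq 1$ on the initial residual, their main theorem gives

$$\sup_{t\le\tau}\|r_t-\exp(-T_{K^\infty}t)r_0\|_2=\tilde O\Big(S^2\tau^2\sqrt{d/m}+S\tau^2\sqrt{p/n}\Big).\tag{1}$$

For the projection onto the top $k$ eigenfunctions, one factor of $\tau$ is replaced by $(1-e^{-\sigma_k\tau})/\sigma_k$, where $\sigma_k$ is the $k$th eigenvalue.

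The bound (1) is uninformative after time $m^{1/4}$. Any proof that keeps the weights near their initial values faces a similar limit, since an underparameterized network generally cannot interpolate and its weights may drift forever. We ask whether the predictions nevertheless stay close to the kernel dynamics. They do, for an exponentially long time in general and forever for the common activations. The lifetime is governed by $n/p$.

### 1.1 Related Work

Arora et al. (2019) and Cao et al. (2021) established spectral bias on the training set. For the test residual, the closest works are Bowman and Montúfar (2022a) and its sequel (2022b). The sequel removes the factor $p$, and reaches error $\epsilon$ up to time $\tau$ with $m=\tilde\Omega(\tau^8/\epsilon^4)$ and $n=\tilde\Omega(\tau^6/\epsilon^4)$. Zhou et al. (2026) compare a smooth network with kernel gradient descent on the same sample, with error $\tilde O(\tau^2\sqrt{d/m})$. These last two papers cover deep networks, which we do not. Boix-Adserà and Littwin (2023) bound the distance between a model and its linearization on the training set by $O(\tau/\sqrt m)$. Nguyen and Mücke (2023) obtain minimax rates for early-stopped shallow networks. All of these guarantees are tied to a finite horizon.

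Bounds without a horizon are known when the width is large in terms of $n$ and the smallest eigenvalue of the Gram matrix (Lee et al., 2019; Lai et al., 2023). This excludes the underparameterized regime. In the mean-field scaling, Glasgow and Bruna (2026) prove bounds uniform in time when the limiting loss decays quickly, and Wang and Yang (2026) treat slow decay on a fixed training set.

We use several known ideas. The variation-of-constants estimates follow the damped deviations method of Bowman and Montúfar (2022a). Extending a bound beyond a horizon by monotonicity of the loss appears, for training residuals, in their overparameterized theorem and in Wang and Yang (2026). Concentration relative to a regularized operator is standard for random features (Rudi and Rosasco, 2017), and clipping is standard in nonparametric regression (Györfi et al., 2002). In our lower bound the activation is prescribed on disjoint intervals, as in Wang and Yang (2026), and the gradient dynamics carry out a computation, in the spirit of Abbe and Sandon (2020).

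### 1.2 Our Contributions

- Theorem 3.4 compares the test residual with the NTK dynamics at all times. It needs no smoothness of the target and no lower bound on any eigenvalue.
- Corollaries 3.5 and 3.6 give convergence uniformly over $t\in[0,\infty)$, and Barron's rate for gradient flow that is never stopped.
- Theorem 3.7, the first step of the proof, improves both terms of (1) in the original norm.
- Theorems 3.8 and 3.9 show that the dependence on time, sample size and width is optimal, and that the cap is necessary.

## 2 Gradient Dynamics, Damping and Descent

### 2.1 Notations

Inputs have law $\rho$ on $X\subset\mathbb R^d$. We write $\|\cdot\|_2$ for the norm of $L^2(\rho)$ and $\|\cdot\|$ for Euclidean and operator norms. The empirical inner product is $\langle h,h'\rangle_n=\frac1n\sum_ih(x_i)h'(x_i)$, with norm $\|\cdot\|_n$. Vectors in $\mathbb R^n$ are viewed as functions on the sample. The *capped distance* is defined by

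$$[h]_2:=\big\|\min\{|h|,1\}\big\|_2 .$$

It satisfies the triangle inequality, and $\rho\{|h|\ge\eta\}\le[h]_2^2/\eta^2$ for $0<\eta\le1$.

Fix $\delta\in(0,1/2)$ and put $\ell=\log(2m/\delta)$. Constants $c,C$ depend only on the bounds in Assumptions 3.1 and 3.2, on the subgaussian norms of the initialization and, when Definition 3.3 is used, on the parameters there. They do not depend on $d,m,n,t,\delta$ or $\rho$. The symbol $\Lambda$ denotes a quantity of the form $C\ell^C$. In our results, $a\lesssim b$ and $a=\tilde O(b)$ mean $a\le C\ell^Cb$, so logarithms of $n$ and $t$ are always displayed.

### 2.2 Gradient Dynamics and the NTK Integral Operator

We train a model $f(x;\theta)$ by gradient flow on the mean squared error:

$$\partial_t\theta_t=-\nabla\Phi(\theta_t),\qquad \Phi(\theta)=\tfrac12\|f(\cdot;\theta)-y\|_n^2 .$$

Write $f_t=f(\cdot;\theta_t)$ and $r_t=f_t-f^*$, where $f^*$ is the target. Let $K_0(x,x')=\langle\nabla_\theta f(x;\theta_0),\nabla_\theta f(x';\theta_0)\rangle$ and $K^\infty=\mathbb EK_0$. Their integral operators on $L^2(\rho)$ are $T_0$ and $T=T_{K^\infty}$. The idealized residual is

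$$\bar r_t:=\exp(-Tt)\,r_0 .$$

Let $\mathcal H$ be the range of $T^{1/2}$, with norm $\|h\|_{\mathcal H}=\|T^{-1/2}h\|_2$. This is the reproducing kernel Hilbert space of the NTK, viewed inside $L^2(\rho)$. For $\tau>0$ set

$$E_\tau^2:=\langle r_0,(I+\tau T)^{-1}r_0\rangle=\min_{h\in\mathcal H}\Big\{\|r_0-h\|_2^2+\tfrac1\tau\|h\|_{\mathcal H}^2\Big\}.\tag{2}$$

Since $e^{-2x}\le(1+x)^{-1}$, we have $\|\bar r_t\|_2\le E_\tau$ for all $t\ge\tau$.

### 2.3 Damping and Descent

The upper bound rests on two elementary facts.

**Lemma 2.1.** *(i) If $S$ is a bounded positive semidefinite operator and $0<s\le t$, then*

$$\|(S+1/t)^{1/2}e^{-sS}\|\le s^{-1/2},\qquad\|(S+1/t)e^{-sS}\|\le\min\{1/s,\ \|S\|+1/t\}.$$

*(ii) The loss $\Phi(\theta_t)$ is nonincreasing, and $\|\theta_t-\theta_s\|^2\le(t-s)\Phi(\theta_s)$ for $s\le t$.*

*Proof.* Part (i) follows from $(1+x)e^{-x}\le1$. Part (ii) follows from $\partial_t\Phi=-\|\partial_t\theta\|^2$ and Cauchy–Schwarz. ∎

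Part (ii) also shows that the flow exists for all time. We use part (i) to follow $\bar r_t$ up to a time $\tau$ adapted to the target, at which the excess training loss is of order $E_\tau^2$. After that we stop tracking the kernel. By part (ii) the training loss stays small and the weights grow at most like $\sqrt t$. When $n\gg p$, this suffices to keep the test residual small.

**Observation 2.2.** *The accuracy reached during the kernel phase persists whether or not the network stays in the kernel regime. The time $\tau$ is needed only in the proof.*

## 3 Main Results

We use the architecture of Bowman and Montúfar (2022a),

$$f(x;\theta)=\frac1{\sqrt m}\sum_{j=1}^ma_j\,\sigma(\langle w_j,x\rangle+b_j)+b_0 ,$$

with $m\ge d$ and all $p=md+2m+1$ parameters trained. Both of their initializations are allowed. In the first, all parameters are independent, centered and subgaussian with unit variance, and the units are identically distributed. In the second, the *doubling trick*, half of the units are drawn in this way, the others are copies with $a_j$ negated, and $b_0=0$. Then $f_0\equiv0$.

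**Assumption 3.1.** The activation $\sigma$ is $C^2$, and $|\sigma(0)|$, $\|\sigma'\|_\infty$ and $\|\sigma''\|_\infty$ are bounded by a constant.

**Assumption 3.2.** The pairs $(x_i,y_i)$ are i.i.d., and $\|x\|\le M$ on $X$. The labels are $y_i=f^*(x_i)+\xi_i$, where $\mathbb E[\xi_i\mid x_i]=0$, $|\xi_i|\le\nu$ and $\|f^*\|_\infty+\nu\le B$.

The earlier theorem treats $\nu=0$. Additional structure of $\sigma$ improves the dependence on time.

**Definition 3.3.** The activation is

- *tame* if there is $\gamma$ such that, for every $\eta\in(0,1/e]$, it is uniformly within $\eta$ on $\mathbb R$ of a piecewise polynomial whose degree and number of pieces are at most $\gamma\log(1/\eta)$;
- a *spline* if it is piecewise polynomial with finitely many pieces;
- *Pfaffian* if it is a polynomial in $u,g_1(u),\dots,g_k(u)$, where on all of $\mathbb R$ each $g_i'$ is a polynomial in $u,g_1,\dots,g_i$.

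Let $V(t)$ be any entry of the following table that applies to $\sigma$.

| Activation | any | tame | spline | Pfaffian |
|---|---|---|---|---|
| $V(t)$ | $p\log(n+t)$ | $p\log n\,\log\log(n+t)$ | $p\log n$ | $p^2m^2\log n$ |

Tanh, sigmoid, softplus, SiLU and GELU are all Pfaffian. They are also tame. Each is within $Ce^{-|u|/2}$ of an affine function on either half-line, and each is holomorphic with $|\sigma(z)|\le C(1+|z|)$ on $|\operatorname{Im}z|\le1$. One can therefore use Taylor polynomials on unit intervals covering $|u|\le C\log(1/\eta)$, and the affine functions outside.

### 3.1 Bounds for All Times

**Theorem 3.4.** *There is $\Lambda=C\ell^C$ such that the following holds whenever $n\ge p$. Set*

$$\omega:=\min_{h\in\mathcal H}\Big\{\|r_0-h\|_2+\Lambda\,\frac{1+\|h\|_{\mathcal H}^2}{\sqrt m}\Big\}.$$

*With probability at least $1-\delta$:*

*(a) For all $t\ge0$,*

$$\big[r_t-\exp(-T_{K^\infty}t)r_0\big]_2\le C\Big(\omega+\Lambda\sqrt{V(t)/n}\Big).$$

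*(b) If $\nu=0$ and $\omega\le1$, then, with $n_*=n/(\Lambda d\log^4n)$,*

$$\|r_t-\exp(-T_{K^\infty}t)r_0\|_2\le C\omega\qquad\text{for all }t\le\min\{n_*,\ \sqrt{mn_*}/\omega\}.$$

The proof is in Appendix B. To read part (a), fix an accuracy and a width that makes $\omega$ small. Every admissible activation then follows the kernel dynamics until time $\exp(\tilde\Omega(n/p))$. The five standard activations above do so until time $\exp\exp(\tilde\Omega(n/(p\log n)))$, and forever if $n/\log n\gg p^2m^2$. Splines do so forever if $n/\log n\gg p$.

Part (b) is in the norm of (1), so it also bounds every spectral projection. Its horizon is not limited by the width. For fixed $d$ and $n=m^{2k-1}$, it is at least $m^k$ up to logarithms.

The width term tends to zero for every bounded target when $T$ is strictly positive. Bowman and Montúfar (2022a) verify strict positivity for Gaussian initialization and nonpolynomial $\sigma$ on compact domains.

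**Corollary 3.5.** *Fix the data distribution, the initial laws and $\sigma$, and assume that $T$ is strictly positive. Let $\alpha>0$. Suppose that $\sigma$ is a spline and $n\ge m^{1+\alpha}$, or that $\sigma$ is Pfaffian and $n\ge m^{4+\alpha}$. Then, as $m\to\infty$,*

$$\sup_{t\ge0}\,[r_t-\bar r_t]_2\to0\quad\text{in probability.}$$

**Corollary 3.6.** *Use the doubling trick, let $n\ge p$, and let $f^*=T^{s/2}h_0$ with $\|h_0\|_2\le1$ and $0<s\le1$. With probability at least $1-\delta$, for all $t\ge0$,*

$$[r_t-\bar r_t]_2\lesssim m^{-s/(4-2s)}+\sqrt{V(t)/n}.$$

*If $s=1$, then on the same event $[f_t-f^*]_2^2\lesssim1/m+V(t)/n$ for all $t\ge m$.*

For splines the last bound is $\tilde O(1/m+md\log n/n)$. Barron (1994) obtained this rate, for his class of targets, by global minimization of a penalized loss. For targets in $\mathcal H$, it is attained here by unpenalized gradient flow at every late time.

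### 3.2 The Kernel Phase

The next theorem, proved in Appendix A, is the first step towards Theorem 3.4. It does not require $n\ge p$.

**Theorem 3.7.** *There is $\Lambda_0=C\ell^C$ such that the following holds. Let $\tau\ge1$, possibly depending on $\theta_0$, and set*

$$g=\nu\sqrt{\frac{d\log n}n},\qquad R=1+\sqrt\tau E_\tau+\tau g,\qquad\mathcal D=\frac{R^2}{\sqrt m}+\frac R{\sqrt n}+g\sqrt\tau .$$

*With probability at least $1-\delta$, if $m\ge\Lambda_0\tau R^2$ and $n\ge\Lambda_0d\tau$, then*

$$\sup_{t\le\tau}\|r_t-\bar r_t\|_2\lesssim\mathcal D,$$

*and moreover*

$$\|r_\tau\|_n\le2E_\tau+\tilde O\big(\mathcal D+\sqrt{d/n}\big),\qquad|\langle r_\tau,\xi\rangle_n|\lesssim gR,\qquad\|\theta_\tau-\theta_0\|\lesssim R.\tag{3}$$

For $\nu=0$ we have $R\le2S\sqrt\tau$, so the error is $\tilde O(S^2\tau/\sqrt m+S\sqrt{\tau/n})$. This improves the two terms of (1) by factors $\tau\sqrt d$ and $\tau^{3/2}\sqrt p$. It also improves the projected bound, whose prefactor is bounded below for $\tau\ge1$. Up to logarithms, the two hypotheses hold whenever either earlier bound is smaller than $S$.

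### 3.3 Lower Bounds

The factor $p$ is unnecessary during the kernel phase. At late times it is necessary, and so is the factor $\log t$.

**Theorem 3.8.** *There are absolute constants $c,C>0$ with the following property. Let $d=1$, let $m\ge C$ be even, and let $n\ge p$ and $t_0\ge n^C$. There is an instance with noiseless labels, the doubling trick, inputs and initial weights bounded by $3$, and*

$$\|f^*\|_\infty\le1/n,\qquad\|\sigma\|_\infty,\|\sigma'\|_\infty,\|\sigma''\|_\infty\le1,$$

*such that with probability at least $1/2$,*

$$[r_{t_0}-\bar r_{t_0}]_2\ge c\min\Big\{1,\sqrt{\frac{p\log t_0}{n\log m}}\Big\}\qquad\text{and}\qquad\|r_{t_0}-\bar r_{t_0}\|_2\ge t_0^{1/60}.$$

*If $t_0\ge\exp(n^C)$, the same holds with $\log\log t_0$ in place of $\log t_0$, for an activation that is tame with an absolute constant $\gamma$.*

In these instances $\omega\le2\Lambda/\sqrt m$, which is within a factor of two of its smallest possible value. The first two columns of the table are therefore optimal up to logarithms of $m$ and $n$. Taking $n=p$ shows that underparameterization is needed. The second inequality shows that the cap in Theorem 3.4(a) cannot be dropped, and that the horizon in part (b) cannot be superpolynomial in $n$.

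The exponent of the width is also optimal.

**Theorem 3.9.** *Let $s\in[0,1]$ and let $m$ be even. There is an instance with $d=1$, noiseless labels, Gaussian initialization with the doubling trick, $\|\sigma\|_\infty,\|\sigma'\|_\infty,\|\sigma''\|_\infty\le1$, $\|f^*\|_\infty\le 1$ and $\|T^{-s/2}f^*\|_2\le1$, such that for every $n$, with probability at least $3/4$,*

$$\sup_{t\ge0}\,[r_t-\bar r_t]_2\ge c\,m^{-s/(4-2s)} .$$

The case $s=0$ shows that a width term valid for all times must depend on the target, as $\omega$ does. Both theorems are proved in Appendix C. They are worst-case statements under Assumptions 3.1 and 3.2. The activations depend on the size of the problem, and in Theorem 3.8 the operator $T$ is not strictly positive.

## 4 Conclusion and Future Directions

An underparameterized network follows the NTK dynamics on the test distribution far beyond the period in which its kernel is controlled. The accuracy is set by the width and the target. The lifetime is set by $n/p$ and the activation.

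Our bound does not describe the order in which the network fits components smaller than $\omega$, and there feature learning may take over. We have also not shown that $n\approx p$ suffices at literally all times for tanh or softplus, where we obtain a doubly exponential horizon. Deep networks are a natural next step.

# Appendix

## A The Kernel Phase

This section has three steps:

- compare the population flows of $K_0$ and $K^\infty$;
- bound the errors caused by sampling and by label noise;
- compare the network with the population flow of $K_0$.

When we intersect a bounded number of events, we rescale $\delta$ without comment. The factors hidden by $\lesssim$ never depend on $\Lambda_0$, which is chosen last.

### A.1 Additional Notations

Put $\tilde x=(x,1)$, $v_j=(w_j,b_j)$, $z_j=(a_j,v_j)$ and $\varphi(z,x)=a\,\sigma(v\cdot\tilde x)$. In Appendix A these parameters denote initial values. For $u\in\mathbb R^p$, let $u^{(j)}$ be the block of unit $j$, and let $r^u=f(\cdot;\theta_0+u)-f^*$.

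Define $J:\mathbb R^p\to L^2(\rho)$ by $Ju=\langle\nabla_\theta f(\cdot;\theta_0),u\rangle$. Let $\hat J$ be the same map into $(\mathbb R^n,\langle\cdot,\cdot\rangle_n)$, and let $\hat J_u$ be its analogue at $\theta_0+u$. Then $T_0=JJ^*$. Put $\Sigma=J^*J$ and $\hat\Sigma=\hat J^*\hat J$. The population flow of the linearized model is

$$\partial_t\tilde u_t=-J^*\tilde r_t,\qquad\tilde u_0=0,\qquad\tilde r_t=r_0+J\tilde u_t=e^{-tT_0}r_0 .$$

We use two forms of Bernstein's inequality. Let $Y_1,\dots,Y_N$ be i.i.d. and centered, with $\|Y_j\|\le b$. With probability $1-\delta$, their average has norm at most $C\sqrt{vL/N}+CbL/N$ in each of the following cases:

- The $Y_j$ are vectors in a Hilbert space, $\mathbb E\|Y_j\|^2\le v$ and $L=\log(2/\delta)$ (Pinelis, 1994).
- The $Y_j$ are symmetric matrices, $\|\mathbb EY_j^2\|\le v$, $\operatorname{tr}\mathbb EY_j^2\le kv$ with $k\ge1$, and $L=\log(2k/\delta)$ (Hsu et al., 2012). This extends to Hilbert–Schmidt operators by finite-rank compression.

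### A.2 The Kernel at Initialization

**Lemma A.1.** *Let $A_1,\dots,A_N$ be i.i.d. positive semidefinite operators with mean $A$, average $\hat A$ and $\operatorname{tr}A_j\le U$, where $U\ge1$. Let $1\le\tau\le2N$. With probability $1-\delta$, for all $0<t\le\tau$,*

$$\pm(\hat A-A)\preceq CU^2\log(2U\tau/\delta)\,\sqrt{t/N}\,(A+1/t).$$

*Proof.* Let $t\in[1,2\tau]$ be a power of two, and put $Y_j=(A+1/t)^{-1/2}(A_j-A)(A+1/t)^{-1/2}$. Then $\|Y_j\|\le Ut$ and $\mathbb EY_j^2\preceq Ut\,A(A+1/t)^{-1}$. Apply the matrix inequality with $b=v=k=Ut$, and take a union bound over these $t$. Other $t\in[1,\tau]$ are rounded up to a power of two. For $t<1$, use the bound at $t=1$ and $A+1\preceq2U\sqrt t\,(A+1/t)$. ∎

**Lemma A.2.** *With probability $1-\delta$ over $\theta_0$:*

*(i) The quantities $|b_0|$, $\max_j|a_j|$, $\max_j\|\sigma(v_j\cdot\tilde x)\|_2$ and $\sup_xK_0(x,x)$ are $\tilde O(1)$. The quantities $\max_j\|v_j\|$ and $\|r_0\|_\infty$ are $\tilde O(\sqrt d)$.*

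*(ii) For all $0<t\le m$, we have $\pm(T_0-T)\preceq\tilde O(\sqrt{t/m})\,(T+1/t)$.*

*Proof.* Subgaussian tails give the bounds on $b_0$, $a_j$ and $v_j$. Since $m\ge d$, the matrix with rows $v_j$ has norm $\tilde O(\sqrt m)$ (Vershynin, 2018, Theorem 4.4.5). As $|\sigma(u)|\le C(1+|u|)$, this bounds $K_0(x,x)$ on the ball $\|x\|\le M$.

Under the first initialization, condition on the $v_j$. Each $f_0(x)$ is then subgaussian with norm $\tilde O(1)$. Also $f_0$ is $\tilde O(\sqrt m)$-Lipschitz on the preceding events. A net of mesh $m^{-1/2}$ gives $\|f_0\|_\infty\lesssim\sqrt d$. Under the doubling trick $f_0=0$.

The operator $T_0$ is an average of $m$, or $m/2$, i.i.d. positive operators $A_j$ with kernels $1+\langle\nabla_z\varphi(z_j,x),\nabla_z\varphi(z_j,x')\rangle$. Their traces are

$$\operatorname{tr}A_j=1+\int\|\nabla_z\varphi(z_j,x)\|^2\,d\rho(x).$$

The integrand has subexponential norm at most $C$ for each $x$, so the trace does too, by Jensen's inequality. For $U=C\ell$, all traces are therefore at most $U$ with probability $1-\delta$. This also bounds $\|\sigma(v_j\cdot\tilde x)\|_2$.

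Apply Lemma A.1 to $A_j\mathbf 1\{\operatorname{tr}A_j\le U\}$. Their mean $T'$ satisfies $0\preceq T-T'\preceq1/m$. Since $1/m\le\sqrt{t/m}\,/t$ for $t\le m$, part (ii) follows. ∎

From now on we fix $\theta_0$ in this event. All further probabilities are conditional on $\theta_0$, which is why $\tau$ may depend on it.

**Lemma A.3.** *Let $1\le\tau\le m/\Lambda_0$ and $R_0=\sqrt\tau E_\tau$. For $0<t\le\tau$,*

$$\|\tilde r_t\|_2\le\sqrt2\,R_0/\sqrt t,\qquad\|\tilde u_t\|\le2R_0,\qquad\|\tilde r_t-\bar r_t\|_2\lesssim R_0/\sqrt m .$$

*Proof.* Put $A=T+1/t$, so that $\|A^{-1/2}r_0\|_2\le R_0$. Lemma A.2(ii) gives $A\preceq2(T_0+1/t)$. Hence $\|(T_0+1/t)^{-1/2}r_0\|_2\le\sqrt2R_0$, and Lemma 2.1(i) gives the first claim.

Next, $\|\tilde u_t\|^2=\langle r_0,q(T_0)r_0\rangle$, where

$$q(x)=(1-e^{-tx})^2/x\le\min\{t,1/x\}\le2/(x+1/t).$$

This gives the second claim.

For the third, use $\tilde r_t-\bar r_t=\int_0^te^{-(t-s)T_0}(T-T_0)e^{-sT}r_0\,ds$. The integrand has norm at most

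$$\|e^{-(t-s)T_0}A^{1/2}\|\cdot\|A^{-1/2}(T-T_0)A^{-1/2}\|\cdot\|Ae^{-sT}\|\cdot R_0 .$$

By Lemmas 2.1(i) and A.2(ii),

$$\|\tilde r_t-\bar r_t\|_2\lesssim R_0\sqrt{\frac tm}\int_0^t\frac{\min\{1/s,\|T\|+1/t\}}{\sqrt{t-s}}\,ds\le\frac{CR_0}{\sqrt m}\log(2+t\|T\|).$$

The logarithm is $\tilde O(1)$ because $t\le m$. ∎

### A.3 Sampling and Label Noise

**Lemma A.4.** *Let $1\le\tau\le\min\{m,n/d\}/\Lambda_0$ and $R\ge1+R_0$. With probability $1-\delta$:*

*(i) $\Sigma\preceq2(\hat\Sigma+1/\tau)$ and $\max_j\|\sigma(v_j\cdot\tilde x)\|_n\lesssim1$.*

*(ii) $\|\tilde r_t\|_n+\sqrt n\,\|(\hat J^*-J^*)\tilde r_t\|\lesssim R/\sqrt t$ for all $0<t\le\tau$.*

*(iii) $\|\tilde r_\tau\|_n\le2E_\tau+\tilde O((\sqrt d+R)/\sqrt n)$.*

*Proof.* The matrix $\hat\Sigma$ is an average of $n$ i.i.d. rank-one matrices with traces $K_0(x_i,x_i)\lesssim1$. Lemma A.1 gives the first part of (i), and also $\|\hat\Sigma-\Sigma\|\lesssim n^{-1/2}$.

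For any $2m$ fixed bounded functions $h$, Bernstein's inequality and a union bound give

$$\|h\|_n\le\sqrt2\|h\|_2+\tilde O\Big(\frac{\|h\|_\infty}{\sqrt n}\Big),\qquad\sqrt n\,\|(\hat J^*-J^*)h\|\lesssim\|h\|_2+\frac{\|h\|_\infty}{\sqrt n}.$$

Apply this to the functions $\sigma(v_j\cdot\tilde x)$, whose supremum is $\tilde O(\sqrt d)$, to finish (i). Apply it also to $\tilde r_t$ at the times $k\tau/m$, $1\le k\le m$. By Lemma A.3, $\|\tilde r_t\|_\infty\lesssim\sqrt d+R$. Since $n\ge d\tau$, we have $(\sqrt d+R)/\sqrt n\le2R/\sqrt\tau$. This proves (iii), and (ii) on the grid.

For other $t$, let $t'\in[t,t+1]$ be the next grid point and put $u=\tilde u_{t'}-\tilde u_t$. Then $\|u\|\le\|J\|\|\tilde r_t\|_2\lesssim R/\sqrt t$. Passing from $t'$ to $t$ changes the left side of (ii) by at most $\|\hat Ju\|_n+\sqrt n\|(\hat\Sigma-\Sigma)u\|\lesssim\|u\|$. ∎

The next lemma is used both for label noise and for random signs.

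**Lemma A.5.** *Fix $x_1,\dots,x_n\in X$ with $n\ge2$, and fix $\varrho\ge1$. Let the $\xi_i$ be independent and centered, with $|\xi_i|\le\nu$. There is a random variable $Z$ which is $\tilde O(\nu\sqrt{d\log(n\varrho)/n})$, both in expectation and with probability $1-\delta$, such that whenever $\max_j\|u^{(j)}\|\le\varrho$,*

$$\|\langle\nabla_z\varphi(z_j+u^{(j)},\cdot),\xi\rangle_n\|\lesssim Z\,(1+\|u^{(j)}\|),\qquad\|\hat J_u^*\xi\|^2\lesssim Z^2\Big(1+\frac1m\sum_j\|u^{(j)}\|^2\Big),$$

$$|\langle r^u,\xi\rangle_n|\lesssim Z\,\big(1+\|u\|+\|u\|^2/\sqrt m\big).$$

*Proof.* Let $Y(v)=\langle\sigma(v\cdot\tilde x),\xi\rangle_n$. Define $Z$ as the largest of $|\langle1,\xi\rangle_n|$, $|\langle r_0,\xi\rangle_n|$, the $|Y(v_j)|$, and the supremum of $\|\nabla Y\|$ over the balls of radius $\varrho$ around the $v_j$.

The first $m+2$ variables are subgaussian with norm $\tilde O(\nu\sqrt{d/n})$. Each unit directional derivative of $Y$ at a fixed point is subgaussian with norm at most $C\nu/\sqrt n$, and $\nabla Y$ is $C\nu$-Lipschitz. Take $1/n$-nets of the balls and a $1/2$-net of the directions. This leaves at most $m(n\varrho)^{Cd}$ variables, and the bound on $Z$ follows.

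Since $\langle\nabla_z\varphi(z,\cdot),\xi\rangle_n=(Y(v),a\nabla Y(v))$, the first inequality follows from the mean value theorem. Summing squares over the units gives the second. The third follows from $\langle r^u-r_0,\xi\rangle_n=\int_0^1\langle u,\hat J_{su}^*\xi\rangle\,ds$. ∎

### A.4 Proof of Theorem 3.7

Let $\mathcal U=\{u:\max_j\|u^{(j)}\|\le1\}$. The Hessian of $f(x;\cdot)$ is block diagonal, and block $j$ has norm at most $C(1+|a_j|)/\sqrt m$ on $\theta_0+\mathcal U$. For $u\in\mathcal U$, the remainder $Q(u)=r^u-r_0-Ju$ and the Jacobian therefore satisfy

$$\|Q(u)\|_\infty\lesssim\|u\|^2/\sqrt m,\qquad\|\hat J_u-\hat J\|\lesssim\|u\|/\sqrt m.\tag{4}$$

Work on the events of Lemma A.4 and of Lemma A.5 with $\varrho=1$, the latter applied conditionally on the inputs. Then $\|\hat J_u^*\xi\|\le G$ on $\mathcal U$, for some $G\lesssim g\le R/\tau$.

Put $u_t=\theta_t-\theta_0$, $e_t=u_t-\tilde u_t$ and $|e|_*=\|(\hat\Sigma+1/\tau)^{1/2}e\|$. We have $r_t=\tilde r_t+Je_t+Q(u_t)$ and $\partial_tu_t=-\hat J_{u_t}^*(r_t-\xi)$. Hence

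$$\partial_te_t=-\hat\Sigma e_t-(\hat J^*-J^*)\tilde r_t-(\hat J_{u_t}-\hat J)^*r_t+\hat J_{u_t}^*\xi-\hat J^*Q(u_t).\tag{5}$$

Let $\tau'\le\tau$ be maximal such that on $[0,\tau']$,

$$u_t\in\mathcal U\qquad\text{and}\qquad|e_t|_*\le2G\sqrt\tau+R/\sqrt\tau.\tag{6}$$

On this interval $|e_t|_*\lesssim R/\sqrt\tau$. Thus $\|e_t\|\lesssim R$, and $\|u_t\|\lesssim R$ by Lemma A.3. Using (4), Lemma A.4(ii) and $R^2/\sqrt m\le R/\sqrt\tau$, we obtain $\|r_t\|_n\lesssim R/\sqrt t$.

We solve (5) by variation of constants and apply Lemma 2.1(i). For the last forcing term, note that

$$\|(\hat\Sigma+1/\tau)^{1/2}e^{-s\hat\Sigma}\hat J^*\|\le\min\{1/s,\|\hat\Sigma\|+1/\tau\},$$

and the integral of the right side over $[0,\tau]$ is $\tilde O(1)$. For $t\le\tau'$ this gives

$$\begin{aligned}|e_t|_*&\le\int_0^t\frac1{\sqrt{t-s}}\Big[G+\tilde O\Big(\frac R{\sqrt{sn}}+\frac{R^2}{\sqrt{sm}}\Big)\Big]ds+\tilde O\Big(\frac{R^2}{\sqrt m}\Big)\\&\le2G\sqrt\tau+\tilde O\Big(\frac R{\sqrt n}+\frac{R^2}{\sqrt m}\Big).\end{aligned}\tag{7}$$

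For a single unit, Lemmas A.4(i) and A.5 give $\|\partial_tu_t^{(j)}\|\lesssim(\|r_t\|_n+g)/\sqrt m$. Integrating, $\|u_t^{(j)}\|\lesssim R\sqrt{\tau/m}$.

The hypotheses imply $R\sqrt{\tau/m}\le\Lambda_0^{-1/2}$ and $R/\sqrt n+R^2/\sqrt m\le2\Lambda_0^{-1/2}R/\sqrt\tau$. For $\Lambda_0$ large enough, both conditions in (6) thus hold strictly at $\tau'$. Hence $\tau'=\tau$.

By Lemma A.4(i), $\|Je_t\|_2\le\sqrt2|e_t|_*$. Combining (4), (7) and Lemma A.3,

$$\|r_t-\bar r_t\|_2\le\|Je_t\|_2+\|Q(u_t)\|_\infty+\|\tilde r_t-\bar r_t\|_2\lesssim\mathcal D .$$

Similarly $\|r_\tau-\tilde r_\tau\|_n\lesssim\mathcal D$, and Lemma A.4(iii) gives the first bound in (3). The third bound was shown above. The second follows from it by Lemma A.5, since $R\le\sqrt m$. ∎

## B Beyond the Kernel Phase

We first prove a uniform bound for networks with large weights. We then choose $\tau$ and prove Theorem 3.4 and its corollaries.

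### B.1 Uniform Convergence for Clipped Networks

Let $\pi$ clip real numbers to $[-B',B']$, where $B'=B+1$. Define the excess training loss

$$\mathcal L(f)=\|f-y\|_n^2-\|f^*-y\|_n^2=\|f-f^*\|_n^2-2\langle f-f^*,\xi\rangle_n .$$

Since $|y_i|\le B$ and $|f^*|\le B$,

$$\mathcal L(\pi f)\le\mathcal L(f),\qquad[f-f^*]_2\le\|\pi f-f^*\|_2.\tag{8}$$

**Lemma B.1.** *Let $n\ge p$. With probability $1-\delta$, for all $t\ge0$,*

$$[r_t]_2^2\le2\mathcal L(f_t)+\tilde O(V(t)/n).$$

*Proof.* Let $\mathcal F$ be a class of functions bounded by $B'$. Let $\mathcal N(\mathcal F)$ be the supremum, over samples of size $n$, of its empirical $L^1$ covering number at radius $1/(40B'n)$. By Theorem 11.4 of Györfi et al. (2002), with their $\epsilon=1/2$ and $\beta=1/n$, with probability $1-\delta'$ all $f\in\mathcal F$ satisfy

$$\|f-f^*\|_2^2\le2\mathcal L(f)+C\,\frac{\log\mathcal N(\mathcal F)+\log(2/\delta')}n.\tag{9}$$

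If $\mathcal F$ has pseudo-dimension $D\geq 1$, its log covering number at any radius of order $1/n$ is at most $CD\log n$ (Anthony and Bartlett, 1999, Theorem 18.4). Clipping does not increase the pseudo-dimension. By (8), it remains to bound covering numbers of clipped networks.

*Pfaffian activations.* Networks with $m$ units, $p$ parameters and a fixed Pfaffian activation have pseudo-dimension $O(p^2m^2)$ (Karpinski and Macintyre, 1997, Section 4.2, with the threshold treated as an extra input). Apply (9) to all clipped networks.

*Splines.* We count as in Bartlett et al. (1998). Let the degree and number of pieces be at most $q$; continuity is not needed. By Warren's bound, $k\ge p$ polynomials of degree at most $D$ in $p$ variables have at most $(CDk/p)^p$ sign patterns.

Fix $k\ge p$ inputs and thresholds. The signs of at most $kmq$ affine functions of $\theta$ determine which piece each unit uses on each input. Given these signs, the $k$ outputs are polynomials of degree at most $q+1$. Shattering therefore requires $2^k\le(Ckmq/p)^{2p}$, so the pseudo-dimension is at most $Cp\log(2mq)$. Again apply (9) to all clipped networks.

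*The other two cases.* Apply (9) to each class $\mathcal F_j=\{\pi f(\cdot;\theta):\|\theta\|\le2^j\}$, $j\ge1$, with $\delta'=\delta/(2j^2)$. By Lemmas 2.1(ii) and A.2(i), $\|\theta_t\|\lesssim\sqrt p+\sqrt{dt}$. Thus $\pi f_t\in\mathcal F_j$ for some $j\lesssim\log(n+t)$.

For any activation, $\|\nabla_\theta f\|\le C(1+\|\theta\|)$. A net in parameter space gives $\mathcal N(\mathcal F_j)\le(C4^jn)^p$, as required.

For a tame activation, replace $\sigma$ by its approximation with $\eta=2^{-j}/(80B'n)$. This changes each network by at most $\eta\|a\|\le1/(80B'n)$. The spline bound with $q\le C(j+\log n)$ then gives

$$\log\mathcal N(\mathcal F_j)\le Cp\log n\,\log(2mq)\lesssim p\log n\,\log\log(n+t).\qquad∎$$

### B.2 Proof of Theorem 3.4

In this proof, $\Lambda$ is chosen after $\Lambda_0$ and after all factors hidden by $\lesssim$.

**Choice of $\tau$.** The minimum defining $\omega$ exists by convexity and coercivity. Let $h$ attain it, and put

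$$\beta=1+\|h\|_{\mathcal H}^2,\qquad\epsilon=\omega+\Lambda g\sqrt m,\qquad\tau=\beta/\epsilon^2 .$$

Since $g\sqrt m\le C\sqrt{V(t)/n}$ and $[\,\cdot\,]_2\le1$, part (a) is trivial if $\epsilon>1$. In part (b), $\epsilon=\omega\le1$. So we assume $\epsilon\le1$, which gives $\tau\ge1$.

By (2), $E_\tau^2\le2\epsilon^2$. From $\epsilon\ge\Lambda\beta/\sqrt m$ and $\epsilon\ge\Lambda g\sqrt m$ we get $\tau g\le\Lambda^{-2}$. Hence

$$R\le4\sqrt\beta,\qquad\tau R^2\le16\beta^2/\epsilon^2\le16m/\Lambda^2,\qquad d\tau\le dm/\Lambda^2\le n/\Lambda^2 .$$

Theorem 3.7 therefore applies if $\Lambda^2\ge16\Lambda_0$. Using $n\ge md$, we also have

$$\mathcal D+\sqrt{d/n}\le C\epsilon/\Lambda,\qquad gR\le4\epsilon^2/\Lambda^2 .$$

For $\Lambda$ large enough, Theorem 3.7 now gives

$$\sup_{t\le\tau}\|r_t-\bar r_t\|_2\le\epsilon,\qquad\mathcal L(f_\tau)\le C\epsilon^2,\qquad\|\theta_\tau-\theta_0\|\lesssim\epsilon\sqrt\tau .$$

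This proves both parts for $t\le\tau$. For later times, monotonicity of the loss and $\|\bar r_t\|_2\le E_\tau$ give

$$\mathcal L(f_t)\le C\epsilon^2,\qquad\|\bar r_t\|_2\le\sqrt2\,\epsilon\qquad(t\ge\tau).\tag{10}$$

**Part (a).** For $t\ge\tau$, combine (10), Lemma B.1 and $[r_t-\bar r_t]_2\le[r_t]_2+\|\bar r_t\|_2$.

**Part (b).** Let $t_*$ be the stated horizon, and assume $t_*>\tau$. Here $\mathcal L(f_t)=\|r_t\|_n^2=2\Phi(\theta_t)$. By Lemma 2.1(ii), for $\tau\le t\le t_*$ the residual lies in

$$\mathcal G=\{r^u:\|u\|\le\varrho\},\qquad1\le\varrho\lesssim\omega\sqrt{t_*},$$

where $\varrho$ depends only on $\theta_0$.

Put $W=\varrho+\varrho^2/\sqrt m$. Since $\|\nabla_\theta f(x;\theta_0+u)\|\lesssim1+\|u\|/\sqrt m$, the class is uniformly bounded by some $b\lesssim\sqrt d+W$. By Lemma A.5 with random signs, its Rademacher complexity, maximized over samples, is $\mathfrak R\lesssim W\sqrt{d\log n/n}$.

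Theorem 1 of Srebro et al. (2010), applied to the squared loss, gives with probability $1-\delta$, for all $r\in\mathcal G$,

$$\|r\|_2^2\le2\|r\|_n^2+C\big(\mathfrak R^2\log^3n+b^2\log(1/\delta)/n\big).$$

Hence $\|r_t\|_2\le C\omega+\tilde O(W/\sqrt{\Lambda n_*})$. The definition of $t_*$ gives $W\lesssim\omega\sqrt{n_*}$. For $\Lambda$ large enough we conclude that $\|r_t\|_2\le C\omega$, and (10) finishes the proof. ∎

### B.3 Proofs of the Corollaries

*Corollary 3.5.* For fixed $\delta$, the sampling term does not depend on $t$ and tends to zero. For every $\tau$, the minimizer in (2) gives

$$\omega\le E_\tau+\Lambda(1+\tau E_\tau^2)/\sqrt m .$$

The function $f_0$ is centered, and its covariance operator is at most $T$. Hence, for all $m$,

$$\mathbb EE_\tau^2\le\langle f^*,(I+\tau T)^{-1}f^*\rangle+\operatorname{tr}\big(T(I+\tau T)^{-1}\big).$$

The right side tends to zero as $\tau\to\infty$, since $T$ is strictly positive and of trace class. Letting first $m$ and then $\tau$ tend to infinity shows that $\omega\to0$ in probability. ∎

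*Corollary 3.6.* Let $h$ be the projection of $r_0=-f^*$ onto the eigenspaces with eigenvalue at least $\lambda=m^{-1/(2-s)}$. Then $\|r_0-h\|_2\le\lambda^{s/2}$ and $\|h\|_{\mathcal H}^2\le\lambda^{s-1}$. Thus $\omega\lesssim\lambda^{s/2}=m^{-s/(4-2s)}$. For $s=1$, use also $\|\bar r_t\|_2^2\le E_t^2\le1/t$. ∎

## C Lower Bounds

Symbols introduced in this section are local to it, and all constants are absolute.

### C.1 Proof of Theorem 3.8

The inputs form clusters, each containing $N$ rare *test points* and two frequent points, the *pusher* and the *guide*. The construction works as follows.

- Some units, the *walkers*, move through $2^N$ gates, one for each subset of the test points of their cluster.
- The guide drives them forward, except at the gates. A gate can be crossed only if its subset contains a sampled point. The pusher overcomes the backward forces after each gate.
- The walkers stop at the gate of the unsampled points. There they vanish on the sampled test points and not on the others.
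- Their outer weights then grow, while other units, the *helpers*, cancel their output on the pusher.

**Step 1: Parameters.** Let $Z=t_0^{1/60}$. We may assume that $Z\ge n$ and that $Z$ exceeds any given absolute constant. For a large constant $C_1$, put

$$I=\Big\lfloor\frac m{C_1\log m}\Big\rfloor,\qquad N=\big\lfloor\min\{\log_2Z,\ 10^{-4}n/I\}\big\rfloor,\qquad K=2^N\le Z .$$

Since $n\ge m$, we have $n/I\ge C_1\log n$. Together with $t_0\ge n^C$, this gives $N\ge3\log n$. Set

$$y=1/n,\qquad\eta=Z^{-11},\qquad\varepsilon=Z^{-9},\qquad A=Z^{-21},\qquad\Delta=30K\varepsilon .$$

**Step 2: Data and initialization.** Let $\mathcal B$ be the symmetric, equally spaced set of $I$ points whose uniform law has variance one. It lies in $[-\sqrt3,\sqrt3]$ and has spacing at least $3/I$.

The cluster of $\beta\in\mathcal B$ consists of the points $x_i=\beta+i\Delta$ for $1\le i\le N+2$. The test points $i\le N$ have mass $1/n$ each. The pusher $P=N+1$ and the guide $G=N+2$ have mass $N/n$ each. The remaining mass, at least $1-3\cdot10^{-4}$, is at $x=3$. The target equals $y$ on the clusters and $0$ at $x=3$.

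Draw $a_j$ and $w_j$ uniformly from $\{\pm1\}$ and $b_j$ uniformly from $\mathcal B$, and apply the doubling trick. A unit with $(w,b)=(1,-\beta)$ is a walker of cluster $\beta$. A unit with $(w,b)=(-1,\beta)$ is a helper of that cluster.

With probability at least $1/2$, all of the following hold. The failure probabilities are in brackets.

1. Every cluster has a walker and a helper $[2Ie^{-m/(4I)}]$.
2. Every pusher and guide is sampled $[2Ie^{-N}]$.
3. At most $n/65$ samples differ from $3$ $[0.02$, by Markov's inequality$]$.
4. At least $IN/8$ test points are unsampled $[16/(IN)]$.

The last bound is Chebyshev's inequality. Each test point is missed with probability at least $1/4$, and these events are negatively correlated. The rest of the proof is deterministic.

**Step 3: The activation.** Let $\chi(s)=6s^5-15s^4+10s^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. It is $C^2$ and $0\le\chi'\le2$. Put

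$$\zeta(s)=\chi\big((s+1)/2\big)-\chi(s-4).$$

This bump rises on $[-1,1]$, equals $1$ on $[1,4]$ and falls on $[4,5]$. On $[-\frac12,\frac12]$ we have $\zeta\ge1/10$ and $\zeta'\ge1/2$.

List the subsets of $\{1,\dots,N\}$ as $S_1,\dots,S_K$ in order of nonincreasing size. Put $c_k=10k-5$, and call $c_1,\dots,c_K$ the gates. For $q\ge0$ define

$$\psi_i(q)=\sum_{k:\,i\in S_k}\zeta(q-c_k)\quad(i\le N),\qquad\psi_P(q)=100n\sum_{k=1}^K\chi\Big(\frac{q-c_k-2}5\Big),$$

$$\psi_G(q)=\eta\Big[-\frac12+\sum_{k=0}^K\chi\Big(\frac{q-c_k}{10}\Big)\Big].$$

Multiply each function by $1-\chi(q-10K)$ and extend it to an odd function. The results are $C^2$, supported in $|q|\le10K+1$, and unchanged on $[0,10K]$. On that interval they take values in $[0,H']$, where $H'=100nK\le100Z^2$. There $\psi_G'\ge0$ vanishes exactly at the gates, and $\psi_G'\ge c\eta$ at distance at least $1/4$ from them. Define

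$$\sigma(u)=A\sum_{i=1}^{N+2}\psi_i\Big(\frac{u-i\Delta}\varepsilon\Big)+AH'\,\zeta\Big(\frac{u+P\Delta}\varepsilon+2\Big).$$

The summands have disjoint supports, all contained in $|u|\le(N+3)\Delta\le1/(10I)$. The functions $\sigma,\sigma',\sigma''$ are bounded by $CAZ^2/\varepsilon^2\le1$.

**Step 4: The reduced dynamics.** A helper has $\sigma'=0$ at every input, so its hidden weights never move. Its activation is $AH'$ on its own pusher and zero on all other inputs. A walker is zero outside its own cluster as long as $|w-1|+|b+\beta|<1/(10I)$.

Fix a cluster with $\mu$ walkers and $\mu'$ helpers, so that $1\le\mu,\mu'\le m$. Consider a walker $(a,w,b)$ with $a(0)=1$. Define its positions by

$$q_i=\frac{wx_i+b-i\Delta}\varepsilon,\qquad q=q_G .$$

They all start at zero. Since the $\psi_i$ are odd, uniqueness of the flow shows that a walker with $a(0)=-1$ has the opposite outer weight and positions. All $\mu$ walkers therefore have the same output. The initial outer weights of the helpers sum to zero, and they all move by a common amount $a'$. Thus

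$$f_t(x_i)=b_0+\frac A{\sqrt m}\big(\mu a\,\psi_i(q_i)+\mu'a'H'\,\mathbf 1\{i=P\}\big).\tag{11}$$

Let $n_i$ count the occurrences of $x_i$ in the sample. Put $\varrho_i=\frac{n_i}n(y-f_t(x_i))$ and $F_i=\varrho_i\psi_i'(q_i)$. The gradient flow reads

$$\dot a=\frac A{\sqrt m}\sum_i\varrho_i\psi_i(q_i),\qquad\dot a'=\frac A{\sqrt m}\varrho_PH',\qquad\dot q_j=\frac{Aa}{\varepsilon^2\sqrt m}\sum_i(1+x_ix_j)F_i.\tag{12}$$

Let $S_\kappa$ be the set of unsampled test points of the cluster. By the ordering, every $S_k$ with $k<\kappa$ contains a sampled point. We say that the cluster is *walking* while $q\le c_\kappa-1/4$, and *trapped* afterwards.

Consider the maximal initial subinterval of $[0,t_0]$ on which every cluster satisfies:

- **(H1)** $a>0$, $\max_i|q_i-q|<1/10$ and $|w-1|+|b+\beta|<1/(10I)$.
- **(H2)** $|f_t(x_i)|<y/2$ at every sampled $x_i$. For $i=P$ this is required only while the cluster is walking.

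Steps 5–7 show that none of these conditions can be the first to fail. The interval is then all of $[0,t_0]$.

On this interval $f_t(3)=b_0$ and $2\Phi(\theta_t)\le2\Phi(\theta_0)\le y^2/65$. It follows that

$$|b_0|\le y/8,\qquad|f_t(x_P)-b_0|\le1.\tag{13}$$

The points covered by (H2) satisfy $\varrho_i\ge y/(2n)\ge Z^{-2}/2$, and their $\varrho_i$ sum to at most $3y/2\le1$.

**Step 5: The positions move forward together.** We claim that while $0\le q<c_\kappa$,

$$F:=\sum_iF_i\ge\frac12\sum_i|F_i|.\tag{14}$$

During the walk, a negative $F_i$ can only come from a test point with $q_i\in c_k+(4,5)$ for some $k$. The negative forces total at most $3y$ in absolute value. If one is present, then $q_P\in c_k+(3.8,5.2)$, where $\psi_P'\ge20n$. Hence $F_P\ge10y$, and (14) holds.

When the cluster is trapped, all $q_i$ lie within $1/2$ of $c_\kappa$. On that interval $\psi_P$ is constant, and $\psi_i$ vanishes for every sampled test point. The only nonzero force is $F_G\ge0$, so (14) holds again. In this phase $\dot q$ is a locally bounded multiple of $\psi_G'(q)$, which is Lipschitz and vanishes at $c_\kappa$. By Grönwall's inequality, $q$ never reaches $c_\kappa$.

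Since $1+x_ix_j=1+\beta^2+O(N\Delta)$, equations (12) and (14) give, for every $j$,

$$\dot q_j=\frac{Aa(1+\beta^2)}{\varepsilon^2\sqrt m}\,F\,\big(1+O(N\Delta)\big)\ge0.\tag{15}$$

Therefore $0\le q<c_\kappa$ throughout, and $|q_j-q|\le CN\Delta K\le1/20$. Likewise $|\dot w|+|\dot b|\le C\varepsilon\dot q$, so $|w-1|+|b+\beta|\le C\varepsilon K\le1/(20I)$. This improves the last two conditions of (H1).

**Step 6: The walk is fast.** During the walk $\dot a\geq 0$ and $\dot a'\ge0$, so $a\ge1$. Moreover $F\ge c\eta Z^{-2}$. If $q$ is at distance at least $1/4$ from the gates, this follows from (14) and the term $F_G$. Otherwise $q$ is within $1/4$ of some $c_k$ with $k<\kappa$, and we use a sampled point of $S_k$ instead.

By (15), the duration $t_1$ of the walk satisfies

$$At_1/\sqrt m\le CKZ^2\varepsilon^2/\eta\le CZ^{-4}.$$

In particular $t_1\le t_0/2$. By (12), during the walk

$$0\le a-1\le H'At_1/\sqrt m\le1/2,\qquad 0\le a'\le H'At_1/\sqrt m\le1/2 .$$

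Then (11) and (13) give $|f_t(x_i)|\le y/8+2\sqrt mAH'\le y/4$. This improves (H2) during the walk.

**Step 7: The outer weights grow.** In the trapped phase, $\psi_P(q_P)$ is a constant $H\in[0,H']$, and $\eta/4\le\psi_G(q)\le\eta K$. Put $D=a-(H/H')a'$. The contributions of the pusher cancel in $\dot D$, so

$$D(t_1)\in[\tfrac12,2],\qquad\dot D=\frac A{\sqrt m}\varrho_G\psi_G(q)\in[A\eta Z^{-3},\ A\eta Z].\tag{16}$$

Suppose $a$ reaches zero for a first time. Then $D>0$ forces $a'<0$. By (11), $f_t(x_P)\le b_0<y$, so $\varrho_P>0$. Equation (12) then gives $\dot a>0$, which is impossible at a first zero. Hence $a$ stays positive.

Let $W=\mu Ha+\mu'H'a'$. By (11) and (13), $|W|\le\sqrt m/A$. Eliminating $a'$ gives

$$D=a\Big(1+\frac{\mu H^2}{\mu'H'^2}\Big)-\frac{HW}{\mu'H'^2}.$$

The last term has absolute value at most $1/A$, because $H'\ge\sqrt m$. Therefore

$$\frac{AD-1}{1+m}\le Aa\le AD+1.\tag{17}$$

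Since $A^2\eta t_0=Z^7$, (16) and (17) give $Aa\le2Z^8$ up to time $t_0$. At the guide,

$$|f_t(x_G)|\le y/8+2\sqrt m\,Z^8\eta K\le y/4 .$$

At the sampled test points, $f_t=b_0$. This improves (H2) in the trapped phase. Thus (H1) and (H2) hold on $[0,t_0]$, and every cluster is trapped by time $t_0/2$.

**Step 8: Conclusion.** By (16), $AD(t_0)\ge Z^4/2$. By (17), $Aa(t_0)\ge Z^3/4$. Each unsampled test point belongs to $S_\kappa$, so $\psi_i(q_i)\ge1/10$ there. Equation (11) gives

$$r_{t_0}(x_i)\ge\frac{Z^3}{40\sqrt m}-2y\ge Z^2 .$$

These points have total mass at least $IN/(8n)\ge1/n$, whereas $\|\bar r_{t_0}\|_2\le\|f^*\|_2\le1/n$. Hence

$$[r_{t_0}-\bar r_{t_0}]_2\ge c\sqrt{IN/n},\qquad\|r_{t_0}-\bar r_{t_0}\|_2\ge Z .$$

Substituting the values of $I$, $N$ and $Z$ gives the two claimed bounds.

For the tame version, replace $\log_2Z$ by $\frac12\log_2\log Z$ in the definition of $N$. The condition $t_0\ge\exp(n^C)$ keeps $N\ge3\log n$, so the proof is unchanged. The activation is piecewise polynomial of degree at most $10$, with at most $CNK\le C\log Z$ pieces, and $\|\sigma\|_\infty\le1/Z$. It is approximated by zero at tolerances of at least $1/Z$, and by itself at smaller tolerances. So it is tame with an absolute constant. ∎

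### C.2 Proof of Theorem 3.9

Let $\rho$ be uniform on $\{\pm1\}$ and let $\phi(x)=x$. Define $\lambda$ and $\epsilon$ by

$$\epsilon=(\lambda/2)^{s/2}=16\lambda\sqrt m .$$

Then $\lambda\le1/16$ and $c\,m^{-s/(4-2s)}\le\epsilon\le1$. Take $\sigma(u)=\lambda\sin(u/\sqrt\lambda)$ and $f^*=\epsilon\phi$.

The variables $b+w$ and $b-w$ are independent centered Gaussians. Hence $K^\infty(1,-1)=1$, and

$$K^\infty(1,1)=K^\infty(-1,-1)\ge1+2\lambda\,\mathbb E\cos^2\big((b+w)/\sqrt\lambda\big)\ge1+\lambda .$$

So $\phi$ is an eigenfunction of $T$ with eigenvalue at least $\lambda/2$, which gives $\|T^{-s/2}f^*\|_2\le1$. At time $t=2/\lambda$, we have $|\langle\bar r_t,\phi\rangle|\le\epsilon/e$.

With probability at least $3/4$, $\|a(0)\|\le2\sqrt m$. For every sample $\Phi(\theta_0)=\epsilon^2/2$, so Lemma 2.1(ii) gives $\|a(t)\|\le2\sqrt m+\epsilon/\sqrt\lambda$. The output bias is orthogonal to $\phi$ and $|\sigma|\le\lambda$. Therefore

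$$|\langle f_t,\phi\rangle|\le\lambda\|a(t)\|\le\epsilon/8+\epsilon/4 .$$

It follows that $|\langle r_t-\bar r_t,\phi\rangle|\ge5\epsilon/8-\epsilon/e\ge\epsilon/4$. Thus $|r_t-\bar r_t|\ge\epsilon/4$ at one of the two inputs, and $[r_t-\bar r_t]_2\ge\epsilon/(4\sqrt2)$. ∎
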